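# On the Equivalence of Autoregressive and Log-Linear HMMs with Dynamic Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian and log-linear HMMs are equivalent as models of the feature vectors. The features, however, are usually computed from overlapping windows of frames, and then the Gaussian HMM is not a generative model of the frames. This paper asks for which linear front ends such a model exists with the same posteriors. We consider label sequence posteriors with one diagonal density per label and all transitions allowed. If all linear dependences among the $m$ features become instantaneous after delaying each feature suitably, an equivalent autoregressive HMM always exists. For every other front end, with at least $(m+4)^2$ labels and almost every choice of the variances, there is no equivalent finite-state autoregressive HMM or switching linear dynamical system of any size. Static and delta features are of the second kind. For one static and one delta coefficient, two labels already suffice. In all cases, the posteriors are limits of autoregressive posteriors with vanishing variances.

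**Index Terms:** Gaussian HMMs, autoregressive HMMs, dynamic features, CRFs

## 1. Introduction

Local normalization does not restrict the posteriors of Gaussian HMMs (GHMMs): they coincide with those of log-linear HMMs [1, 2, 3]. A related equivalence holds for linear-chain Conditional Random Fields (CRFs) and time-inhomogeneous hidden Markov chains [4]. These transformations treat the observation at each position as a free variable. Delta features are not free, because they are functions of the neighboring static features. The best tagger in [2] also uses overlapping windows, while the transformation is verified there on the tagger without them.

The resulting inconsistency of GHMMs is well known [5]. The trajectory HMM [6] removes it by normalizing each state sequence globally, and the autoregressive HMM (AR-HMM) by normalizing frame by frame. The closest work to ours is [7], which compares the two and writes the trajectory HMM as an autoregression with parameters depending on future states. That comparison concerns distributions of frames. It leaves open whether the *posteriors* can be matched, since any factor common to all label sequences is then free, and hidden states may be added. To our knowledge, this question has not been addressed.

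Assume frames $x=x_{1-r}^T$ with $x_t\in\mathbb R^d$ and labels $c=c_1^T$ from a set $\Sigma$ of size $K$. A *front end* is a real $m\times d$ polynomial matrix $F(z)$ of degree at most $r$ with nonzero rows $F_j(z)$, where $z$ is the delay operator. The feature of channel $j$ at time $t$ is the linear form $y_{tj}=F_j(z)x_t$. We write $y_t=L_tx$. The log-linear model is

$$p_\Lambda(c|x)\propto e^{\alpha(c)+\Phi(x,c)},\qquad \Phi(x,c)=\sum_{t=1}^T\sum_{j=1}^m\Big(\lambda_j(c_t)y_{tj}-\tfrac12\delta_j(c_t)y_{tj}^2\Big). \tag{1}$$

Here $\alpha(c)=\sum_{t=1}^{T+1}\alpha(c_{t-1},c_t)$, positions outside $1,\dots,T$ carry a boundary symbol, and all parameters are finite. By [1, 2], these are the posteriors of GHMMs on $y_1^T$ with diagonal covariances. The weights $\delta(a)\in\mathbb R^m$ are the inverse variances of label $a$, up to a common offset.

**Definition 1** *A* switching Gaussian model *draws $s_1^T$ from a finite Markov chain with entry and exit probabilities, whose states carry labels. Given $s_1^T$, the frames are nondegenerate Gaussian, and for $t\ge1$ the law of $x_{1-r}^t$ depends only on $s_1^t$. The model is* equivalent *to (1) if every length $T\geq 1$ has positive probability and its label posteriors equal $p_\Lambda(c|x)$ for all $T,c,x$.*

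An *AR-HMM* is the special case in which $s_1$ emits $x_{1-r}^1$ and each later $s_t$ specifies a Gaussian affine regression of $x_t$ on a bounded number of preceding frames. Definition 1 also covers Gaussian mixture emissions and switching linear dynamical systems with continuous hidden variables.

Sec. 2 treats the smallest example. Sec. 3 determines the front ends for which (1) always has an equivalent model. Sec. 4 shows that approximate equivalence holds for every front end.

## 2. Two-Label Problem

We begin with two tools that are used throughout.

**Transition probabilities.** Suppose that the weight of a state sequence is a product of nonnegative entry, transition and exit weights. Multiply it by $\eta^T$, which does not affect the posteriors. For small $\eta>0$, the total weight $\beta(s)$ of all continuations from $s$ to the exit is finite. Discard states with $\beta(s)=0$. If $Q$ denotes the rescaled transition weights, then

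$$p(s'|s)=Q(s,s')\beta(s')/\beta(s), \tag{2}$$

with the analogous entry and exit probabilities, defines a Markov chain whose law is proportional to the rescaled weight. This is the normalization by backward sums used in [2].

**Emission probabilities.** An equivalent model may multiply (1) by an arbitrary function of $x$. The next lemma extracts one Gaussian factor from this function. Linear forms are identified with their coefficient vectors.

**Lemma 1** *Fix a switching Gaussian model with $N$ states and a linear form $P$ in $x_{1-r}^{t_1}$, $t_1\ge1$. There is a set $\mathcal V$ of at most $N^{t_1}$ numbers with the following property. For each length $T\ge t_1$ at which the model has the posteriors (1), there is a symmetric matrix $J_T$ such that, for all $c$,*

$$J(c)=J_T+\sum_{t=1}^T L_t^\top\operatorname{diag}(\delta(c_t))L_t\succ0,\qquad f(c):=P^\top J(c)^{-1}P\in\mathcal V. \tag{3}$$

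**Proof** Let $\mathcal V$ be the set of variances of $P$ given the states. These depend only on $s_1^{t_1}$. Fix a label sequence $c^\circ$. Equality of the posteriors gives

$$p(x,c)=p(x,c^\circ)\,e^{\alpha(c)-\alpha(c^\circ)+\Phi(x,c)-\Phi(x,c^\circ)}.$$

Both $p(x,c)$ and $p(x,c^\circ)$ are nonempty finite positive combinations of Gaussian densities. Exponentials of quadratic polynomials that are distinct modulo constants are linearly independent, as is seen by comparing their growth along a generic line. Choose one component of $p(x,c^\circ)$, and define $J_T$ so that its precision matrix is $J(c^\circ)$. This component contributes a term with precision $J(c)$ to the right-hand side. By linear independence, that term is proportional to the emission density of some state sequence. ■

Put $v(c)=J(c)^{-1}P$. A position $t$ is called *active* for $c$ if $L_tv(c)\ne0$, i.e., if $P$ is correlated with some feature at time $t$ under the precision $J(c)$.

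**Theorem 1** *Let $d=r=1$, $y_t=(x_t,\;x_t-x_{t-1})$ and $\Sigma=\{0,1\}$. Put $(\omega_1,\omega_2)=\delta(1)-\delta(0)$.*

*(a) If $\omega_1\omega_2<0$, then (1) is equivalent to an AR-HMM with two states.*

*(b) If $\omega_1\omega_2>0$, a switching Gaussian model that has the posteriors (1) at length $T$ needs at least $1+\log_2(T+1)$ states. Hence, no equivalent model exists.*

Case (b) means that one label has the smaller variance in both features.

**Proof** By exchanging the labels, assume $\omega_1>0$.

(a) Let $x_0$ be standard normal. Label 1 emits $x_t\sim\mathcal N(\mu_1,1/\omega_1)$ and label 0 emits $x_t\sim\mathcal N(x_{t-1}+\mu_2,1/|\omega_2|)$. The log-ratio of these densities is $\sum_j(\omega_j\mu_jy_{tj}-\frac12\omega_jy_{tj}^2)$ plus a constant. Choose $\omega_j\mu_j=\lambda_j(1)-\lambda_j(0)$, compensate the constant in the bigram weights, and apply (2).

(b) Apply Lemma 1 with $P=x_0$ and $t_1=1$. Then $J(c)=J(0,\dots,0)+\sum_tc_t\Delta_t$, where $\Delta_t=L_t^\top\operatorname{diag}(\omega_1,\omega_2)L_t$. On $[0,1]^T$, we have $\partial f/\partial c_t=-v^\top\Delta_tv\le0$, with strict inequality at active positions. Thus, flipping an active label changes $f$ strictly.

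First, every position $t$ is active for some $c$. Set the labels after $t$ to 0 and integrate out the frames after $t$. The remaining precision matrix is a constant matrix plus $\sum_{\tau\le t}c_\tau\Delta_\tau$. The covariance of $x_0$ and $x_t$ is nonzero exactly when the minor with rows $0,\dots,t-1$ and columns $1,\dots,t$ is nonzero. This minor is a polynomial of degree at most $t$ in $c_1^t$. Its part of degree $t$ is the determinant of a triangular matrix and equals $(-\omega_2)^tc_1\cdots c_t$. Its alternating sum over $\{0,1\}^t$ is therefore $\pm\omega_2^t\neq0$, so it does not vanish on all of $\{0,1\}^t$ (cf. [8]).

Second, consider a subcube of $\{0,1\}^T$ on which $f$ takes at most $M$ values. We claim that at most $2^{M-1}-1$ of its free positions are active for some member. If $f$ is constant, there are none. Otherwise, the bottom element $c^-$ and the top element $c^+$ satisfy

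$$0<f(c^-)-f(c^+)=\sum_{t\text{ free}}v(c^-)^\top\Delta_t\,v(c^+).$$

So, some free $t$ is active for both. The half with $c_t=1$ then misses the maximum of $f$, and the half with $c_t=0$ misses the minimum. Induction gives the bound $1+2(2^{M-2}-1)=2^{M-1}-1$.

Together, the two steps give $T\le2^{N-1}-1$. ■

## 3. General Front Ends

Let $\rho$ be the rank of $F$ over the field $\mathbb R(z)$ of rational functions.

**Definition 2** *The front end is* synchronizable *if there are integers $k_j\ge0$ such that the rows $z^{k_j}F_j(z)$ span a real vector space of dimension $\rho$.*

**Theorem 2** *(a) If $F$ is synchronizable, every model (1) is equivalent to an AR-HMM.*

*(b) If $F$ is not synchronizable and $K\ge(m+4)^2$, then for Lebesgue-almost every $\delta\in\mathbb R^{Km}$ and all $\alpha,\lambda$, no switching Gaussian model is equivalent to (1).*

The condition is easy to test. Choose $\rho$ rows that are independent over $\mathbb R(z)$, and write the others as $F_i=\sum_ja_{ij}(z)F_j$. Then $F$ is synchronizable if and only if there are delays for which each $a_{ij}(z)$ is a real multiple of $z^{k_j-k_i}$. This gives the following examples.

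- Every front end of full row rank is synchronizable. So is plain stacking of frames.
- A front end containing a coefficient together with its delta is not, because the delta filter is not a monomial. For $m=39$ features, (b) applies from 1,849 labels on.
- For $r\ge1$, almost every projection of stacked frames to $m>d$ dimensions is not synchronizable. Indeed, $a_{d+1,1}$ is a ratio of two minors, and it is a monomial only on a proper algebraic set.

**Construction of the AR-HMM.** We first prove (a). Choose $\rho$ delayed rows forming a real basis of all delayed rows. They are independent over $\mathbb R(z)$ and can be completed by unit rows to a nonsingular $d\times d$ polynomial matrix $U(z)$. There are then constant vectors $\ell_j$ with

$$y_{t-k_j,j}=\ell_j^\top U(z)x_t .$$

If $U(0)$ is singular, an invertible constant row operation makes one row divisible by $z$. Dividing this row by $z$ lowers the order of $\det U$ at zero. Repeating this standard reduction gives $C(z)$ such that $\tilde U=CU$ is polynomial with $\tilde U(0)=I$, and both $C$ and $C^{-1}$ are Laurent polynomial matrices. Let their exponents lie in $[-h,h]$.

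Given $c$, draw independent vectors $u_t\in\mathbb R^d$, $t\in\mathbb Z$, with densities proportional to

$$\exp\Big(-\tfrac\kappa2|u|^2+\sum_j\big[\lambda_j(c_{t-k_j})\,\ell_j^\top u-\tfrac12\delta_j(c_{t-k_j})(\ell_j^\top u)^2\big]\Big).$$

Terms with $t-k_j\notin[1,T]$ are omitted, and $\kappa$ is large enough to make all these densities nondegenerate Gaussians. Put $e_t=C(z)u_t$ and $t_0=-h-r$. Set $x_t=0$ for $t<t_0$, and solve $\tilde U(z)x_t=e_t$ recursively for $t\ge t_0$. Then $U(z)x_t=u_t$ for all $t\ge1$.

Relative to the law with all label terms omitted, this law has density $e^{\Phi(x,c)}/Z(c)$. Here, $Z(c)$ is a product of normalization constants, each depending on a bounded window of labels. Since $\Phi$ involves only the observed frames, their marginal density is

$$p(x|c)=g_T(x)\,e^{\Phi(x,c)}/Z(c) \tag{4}$$

with $g_T$ independent of $c$. It is nondegenerate because $C$ and $\tilde U(0)$ are invertible.

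Next, we check that (4) is an autoregression with local parameters. Let $n_t$ be the vector $e_{t-2h}^{t-1}$ with all terms in $u_\tau$, $\tau<t-h$, deleted. The bounds on the exponents show three things:

- The past of $e$ before $t$ has the same linear span as $n_t$ together with the $u_\tau$, $\tau<t-h$.
- Both $n_t$ and $e_t$ are fixed linear functions of $u_{t-h}^{t+h}$.
- The vector $n_t$ is a fixed linear function of $e_{t-4h}^{t-1}$.

By independence of the $u_\tau$, the law of $e_t$ given its past equals its law given $n_t$. Hence, $x_t$ is a Gaussian regression on the preceding $4h+\deg\tilde U$ frames, with parameters determined by a bounded window of labels around $t$. For boundedly many initial $t$, some of these frames are unobserved. For those $t$, the regression on the observed frames depends only on $t$ and $c_1^{t+h}$. The law of $x_{1-r}^1$ depends only on $c_1^{1+h}$.

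Take the states $s_t=c_{t-n}^{t+n}$ with a large fixed $n$. They determine all emissions, since the boundary symbols reveal $t$ when $t\le n$. The weight $Z(c)e^{\alpha(c)}$ factorizes along these states. After applying (2), the joint density is proportional to $\eta^Tg_T(x)e^{\alpha(c)+\Phi(x,c)}$. This proves (a). ■

**Linear relations.** The rest of the section proves (b). For a nondegenerate Gaussian law of the frames, the *covariance graph* joins two features if their covariance is nonzero.

**Lemma 2** *If $F$ is not synchronizable, there is a feature $P=y_{t_1j_1}$, $t_1\ge1$, with the following property. For every $n$, all large $T$, and every nondegenerate Gaussian law of $x_{1-r}^T$, the component of $P$ in the covariance graph of $y_1^T$ contains features at $n$ different times.*

**Proof** A *relation* is a finite real combination of features, at times in $\mathbb Z$, that equals the zero form. The relations form a submodule of $\mathbb R[z,z^{-1}]^m$, which is finitely generated. Every relation is a sum of relations of minimal support. Hence, finitely many minimal relations and their shifts span all relations over $\mathbb R$. Link two features if they occur together in one of these spanning relations.

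Suppose that no component of this shift-invariant graph contains two features of the same channel. Choose one component from each shift orbit, with all times nonpositive. Their union has the form $B_0=\{y_{-k_j,j}:1\le j\le m\}$. The shifts $B_t$ partition the features, and each spanning relation lies within one $B_t$. So, the restriction of any relation to a block $B_t$ is again a relation. Consequently, a real basis chosen from $B_0$ is linearly independent jointly with all its shifts. The corresponding rows $z^{k_j}F_j$ are thus independent over $\mathbb R(z)$, and $F$ is synchronizable, a contradiction.

Therefore, some chain of minimal relations connects $y_{t_1j_1}$ to $y_{t_1+q,j_1}$ with $q>0$. Shift it so that all its relations involve positive times only. Its translates connect $P$ to $y_{t_1+iq,j_1}$ for all $i\le n$, within $[1,T]$ if $T$ is large.

Finally, the support of a minimal relation lies in one component of any covariance graph. Otherwise, the relation splits into two uncorrelated parts with sum zero. Both parts have variance zero and are therefore relations, contrary to minimality. ■

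**Generic weights.** Assume from now on that an equivalent model exists. Apply Lemma 1 to the feature $P$ of Lemma 2. In (3), replace each $\delta(c_t)$ by a variable $\theta_t\in\mathbb R^m$. The matrix remains positive definite if all $\theta_t$ lie in the convex hull $\mathcal D$ of the label weights. We write $\operatorname{Cov}_\theta$ for the corresponding covariances and $f(\theta)=\operatorname{Var}_\theta(P)$.

If the weights of a vector $Y$ of features are increased by a diagonal matrix $E$, the Woodbury identity gives, for linear forms $X,X'$,

$$\operatorname{Cov}_{\rm new}(X,X')=\operatorname{Cov}(X,X')-\operatorname{Cov}(X,Y)\big(I+E\operatorname{Cov}(Y,Y)\big)^{-1}E\operatorname{Cov}(Y,X'). \tag{5}$$

The matrix being inverted is nonsingular whenever the old and the new precision matrices are positive definite. As a function of the weights at one position, every covariance thus has the form

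$$\frac{A(\theta)}{B(\theta)}=\gamma-w^\top(I+ES)^{-1}Ew',\qquad E=\operatorname{diag}(\theta-\theta^\circ),\quad B=\det(I+ES), \tag{6}$$

with $S$ symmetric. The next lemma is the dimension argument for test sets of Heintz and Schnorr [9].

**Lemma 3** *Let $K\ge(m+4)^2$. For almost every $\delta$, the set $\mathcal D$ has interior points and the following holds. For any two functions $A/B$ and $A'/B'$ of the form (6), the polynomial $AB'-A'B$ is zero if it vanishes at all label weights.*

**Proof** The first claim follows from $K>m$. The two functions have $m^2+7m+2<K$ parameters in total. Consider all pairs of parameters and weights $\delta$ for which the polynomial is nonzero but vanishes at all $K$ points. They form a semialgebraic set of dimension at most $m^2+7m+2+K(m-1)<Km$. Its projection to $\mathbb R^{Km}$ is a null set. ■

Fix such a $\delta$. Applying the lemma to one position at a time gives an interpolation property:

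**(I)** *Regard two covariances, possibly from different lengths $T$, as functions of the weights at $k$ positions. If they agree for all $K^k$ assignments of labels, they agree on $\mathcal D^k$, and hence as rational functions. The same holds for a covariance and the zero function.*

**Lemma 4** *Fix $c$. If a feature $y$ is connected to $P$ in the covariance graph for $J(c)$, then $\operatorname{Cov}_\theta(P,y)$ is not the zero function. Moreover, for any feature $y$ with weight $\theta_y$,*

$$\frac{\partial f}{\partial\theta_y}=-\operatorname{Cov}_\theta(P,y)^2,\qquad\frac{\partial^2f}{\partial\theta_y^2}=2\operatorname{Cov}_\theta(P,y)^2\operatorname{Var}_\theta(y). \tag{7}$$

**Proof** Eq. (7) follows from (5). For the first claim, we may assume $y\neq P$. Take a shortest path $P=X_0,X_1,\dots,X_n=y$. Increase the weights of $X_1,\dots,X_{n-1}$ by $\epsilon_1,\dots,\epsilon_{n-1}$, and expand (5) as a geometric series. The path has no chords. So, the coefficient of $\epsilon_1\cdots\epsilon_{n-1}$ is the single term $(-1)^{n-1}\prod_i\operatorname{Cov}(X_{i-1},X_i)\ne0$. ■

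**Active positions.** The main step replaces the monotonicity argument of Sec. 2, which is not available for unordered weights. It adapts the idea that a sequence whose subsequences all look alike is exchangeable [10].

**Lemma 5** *There is a number $\sigma$ such that every label sequence of every length $T\ge t_1$ has at most $\sigma$ active positions.*

**Proof** Suppose not. Then there is a label $a$ such that, for every $n$, some sequence has $n$ active positions carrying $a$. Call a sequence with $n$ such selected positions an *instance*.

*Step 1: uniform instances.* For $k$ selected positions in temporal order, regard $f$ as a function of their weights, with all other labels fixed. By (I), this function is determined by $K^k$ values in $\mathcal V$. Thus, only finitely many functions occur for each $k$. By Ramsey's theorem and König's lemma, there are rational functions $f_0,f_1,f_2,\dots$ and arbitrarily large instances in which every choice of $k$ selected positions gives $f_k$. Each $f_k$ is regular on $\mathcal D^k$. By (7), $f_1$ is not constant, since the positions are active.

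*Step 2: bounded variances.* Call a channel *essential* if some $f_k$ depends on a weight in that channel. Choose $k_0$ such that this happens with $k\le k_0$ for every essential channel. Suppose that $f_k$ depends on the weight of channel $j$ at its $i$-th position. By (7), the variance of that feature is the rational function $-\partial^2f_k/(2\,\partial f_k)$, which does not depend on the instance. Every selected position other than the first and last $k_0$ can serve as the $i$-th of $k$ positions. Let $Y_1,Y_2,\dots$ be the vectors of essential features at these interior positions. It follows that their variances under $J(c)$ are bounded uniformly over the instances. So is the variance of $P$, which lies in $\mathcal V$.

*Step 3: exchangeable limit.* Pass to a subsequence of instances along which all covariances among $P,Y_1,Y_2,\dots$ converge. Realize the limits as inner products in a Hilbert space. Along a subsequence of the indices $i$, the components of $Y_i$ converge weakly to those of some $\bar Y$, and $\operatorname{Cov}(Y_i,Y_i)$ converges to some $S$. Put

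$$\Gamma=\operatorname{Cov}(\bar Y,\bar Y),\qquad W=S-\Gamma,\qquad w=\operatorname{Cov}(\bar Y,P).$$

Pad these quantities with zeros in the inessential channels.

Fix $k$, and let $E=\operatorname{diag}(\theta-\delta(a))$ be small. Since $f_k$ does not depend on the inessential channels, (5) expresses $f_k(\theta,\dots,\theta)$ through the covariances of $P,Y_{i_1},\dots,Y_{i_k}$, for any $i_1<\dots<i_k$. Take the limit over the instances, and then let $i_k,\dots,i_1$ tend to infinity in this order. The diagonal blocks of the covariance matrix tend to $S$, the other blocks to $\Gamma$, and the covariances with $P$ to $w$. Therefore,

$$f_k(\theta,\dots,\theta)=f_0-k\,w^\top\big(I+E(W+k\Gamma)\big)^{-1}Ew. \tag{8}$$

This holds near $\delta(a)$, and hence as an identity of rational functions of $\theta$.

*Step 4: contradiction.* Put $B=\det(I+ES)$, $B'=\det(I+EW)$ and $A=(f_1-f_0)B$. By (8) with $k=1$, $A/B$ has the form (6).

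Let $b$ be a label with $BB'\ne0$ at $\theta=\delta(b)$. At this point, the right-hand side of (8) is a rational function of $k$ that is regular at $k=0$ and $k=1$. For all large integers $k$, its value lies in the finite set $\mathcal V$. It is therefore constant, and comparing $k=0$ with $k=1$ gives $f_1(\delta(b))=f_0$.

Thus, $AB'=(f_1-f_0)BB'$ vanishes at all label weights. Lemma 3 with $A'=0$ gives $AB'=0$. Since $B=B'=1$ at $\delta(a)$, the function $f_1$ is constant. This contradicts Step 1. ■

**Proof of Theorem 2(b).** Fix $T$. Suppose that $c'$ agrees with $c$ at all positions active for $c$. Then $J(c')v(c)=J(c)v(c)=P$, so $v(c')=v(c)$, and the two sequences have the same active positions.

Hence, the sets obtained by fixing the labels of a sequence at its active positions partition $\Sigma^T$. By Lemma 5, each contains at least a fraction $K^{-\sigma}$ of all sequences. There are thus at most $K^\sigma$ such sets, and at most $\sigma K^\sigma$ positions are ever active.

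At every other position $t$, the covariances of $P$ with the $y_{tj}$ vanish for all $c$. By (I), they vanish identically. By Lemma 4, these features are not connected to $P$ in the covariance graph for $J(c)$. For large $T$, this contradicts Lemma 2. ■

**Initial frames.** The feature $P$ lies near the start of the sentence, but the obstruction is not caused by the initial distribution. Suppose that an AR-HMM may emit its frames up to a fixed time $n$ from arbitrary positive densities, depending on $s_1^n$. Fix these frames and the labels $c_1^{n+r}$. In the remaining frames, the joint density is again a finite Gaussian mixture. The conditional variance of $P$, shifted by $n+r$, again has finitely many possible values. So, the proof of Lemma 1 applies to the remaining frames and labels, and both impossibility results persist.

## 4. Approximate Equivalence

The negative results concern exact equivalence. They do not give a gap in approximation unless the generative parameters are constrained.

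**Theorem 3** *For every front end and every model (1), there are AR-HMMs $p_\kappa$ of order $r$ on a fixed state set, and a constant $C_0$, such that for all large $\kappa$ and all $T,x,c$,*

$$\big|\log p_\kappa(c|x)-\log p_\Lambda(c|x)\big|\le C_0\,(T+\|x\|^2)/\kappa .$$

*Their conditional variances are of order $1/\kappa$.*

**Proof** Group the monomials of $\Phi$ by their latest frame:

$$\Phi(x,c)=\sum_{t=1-r}^T\Big(x_t^\top b_t-\tfrac12x_t^\top A_tx_t\Big).$$

Here, $A_t$ is symmetric, $b_t$ is affine in the preceding $r$ frames, and all coefficients depend only on $c_t^{t+r}$. Emit $x_t$ with precision $\kappa I+A_t$ and mean $(\kappa I+A_t)^{-1}b_t$. Up to terms independent of the labels, the log-density is

$$x_t^\top b_t-\tfrac12x_t^\top A_tx_t-\tfrac12b_t^\top(\kappa I+A_t)^{-1}b_t+\tfrac12\log\det(I+A_t/\kappa). \tag{9}$$

Summed over $t$, the last two terms are $O((T+\|x\|^2)/\kappa)$, uniformly in $c$. Use label windows as states, and apply (2) to the weight $e^{\alpha(c)}$. Normalizing over $c$ at most doubles the error. ■

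If the variances are pooled, the quadratic terms cancel in (1), and we may take $A_t=0$ and $b_t$ independent of the frames. The error in (9) then depends on the labels only and can be compensated exactly in the transition weights. Thus, first-order log-linear HMMs have an equivalent AR-HMM for every front end. The obstruction requires both label-dependent variances and a front end that is not synchronizable.

## 5. Conclusions

The equivalence of Gaussian and log-linear HMMs carries over from the features to the frames, for all label sets and parameters, exactly when the front end is synchronizable. For other front ends and enough labels, almost every model (1) has posteriors that no finite-state switching Gaussian model attains, although AR-HMMs approach them as their variances collapse. In particular, the inconsistent GHMM with delta features defines classifiers that its autoregressive replacements cannot reproduce exactly.

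The negative results are proved for label sequence posteriors, single densities and unrestricted transitions. They do not cover left-right topologies or word posteriors with the alignment summed out. We also do not claim that the bound $(m+4)^2$ is tight.
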